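# Pooling Sequential Evidence Without Independence: Minimax Rejection Rates for Exchangeable Null Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying evidence across independent streams divides the first-order delay of a sequential test by the number of false hypotheses. Unrestricted dependence can remove that gain entirely. We determine how much survives when the null streams are only exchangeable within each round, given the past, with a known marginal density $f_0$. Stream $k$ has a fixed positive density $f_k$ at finite divergence from $f_0$. Under the alternative, the dependence is arbitrary and may change over time. As the level tends to zero, with the family fixed and no deadline, one closed test attains the first-order minimax expected delay for every intersection, among procedures that assume nothing about the non-null streams. Our main result evaluates the minimax rate $\Gamma$. For $m\ge2$ streams with average density $\bar f$, put $J=\sum_k\mathrm{KL}(f_k\|\bar f)$. Then
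$$\max\{1/2,\,1-1/\log m\}\,J\le\Gamma\le(1+\varepsilon)J+C\varepsilon^{-3}D^*,\qquad 0<\varepsilon\le1,$$
where $C$ is universal and $D^*$ is an envelope of the single-stream divergences. For a common alternative at divergence $D$, we have $D^*=D$. An explicit statistic built from elementary symmetric polynomials is then rate optimal up to a universal factor, and up to $1+o(1)$ when $J/D\to\infty$. If $l$ streams are active, the densities are fixed and $l/m\to0$, its rate is $(1-o(1))lD$, as under independence.

## 1. Introduction

Streams that are monitored together are often dependent. Treatment arms share a control group, cohorts share a calendar, and measurements share a batch. These common influences frequently treat all null streams alike, although their strength and form are unknown.

Dubey and Huo (2026) quantify the value of pooling when the streams are both exchangeable and independent. Their PEM statistic is a prior-weighted mixture of elementary symmetric polynomials (ESPs) of likelihood ratios. With $l$ active streams, each at divergence $D$ from the null, it has the optimal log-growth rate $lD$. Positive correlation can invalidate its products, and their dependence-robust alternative is the arithmetic mean, with rate $D$. They ask whether their reduction to ESPs extends beyond the product experiment.

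We keep exchangeability and remove independence. The answer rests on splitting the information in a round of $m$ independent streams into two parts:
$$\sum_{k}\mathrm{KL}(f_k\|f_0)=\underbrace{\sum_k\mathrm{KL}(f_k\|\bar f)}_{\text{contrast information }J}+\underbrace{m\,\mathrm{KL}(\bar f\|f_0)}_{\text{common information}},\qquad \bar f=\frac1m\sum_kf_k.\tag{1}$$
Almost all of the contrast information survives every form of dependence when $m$ is large. A suitable dependence reduces the common information to the order of a single stream's contribution.

The results are as follows. Delays are to first order as the level tends to zero, for a fixed family and without a deadline.

1. **The minimax procedure.** Closed testing with mixtures of products of single-stream bets controls the family-wise error rate (FWER) under exchangeable nulls. It attains the minimax delay for every intersection without knowing the alternative densities (Proposition 4.1, Theorem 4.2).

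2. **The value of pooling.** The minimax rate lies between $(1-1/\log m)J$ and $(1+\varepsilon)J+C\varepsilon^{-3}D^*$. These bounds hold for every $m\ge2$ and allow heterogeneous alternatives. They require only finite divergences (Theorem 4.3).

3. **An explicit statistic.** For a known common alternative, normalizing an ESP in every round gives a valid statistic with a nonasymptotic delay bound. It recovers the rate $lD$ in sparse families, whatever the dependence (Theorem 4.5, Corollary 4.6).

4. **Small families.** For weak Gaussian shifts the minimax rate has a closed form. With ten streams, it is $98\%$ of the independent rate when two are active and $80\%$ when five are active (Proposition 5.1).

The achievability arguments combine known tools, which are credited in §2.3. The main technical contribution is the least favorable dependence behind the upper bound in Theorem 4.3.

Sections 2–5 give the model, procedure, guarantees and comparisons. Section 6 discusses their scope. The proofs are in the appendices.

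## 2. Problem formulation

### 2.1 Data, hypotheses, and dependence

Round $t$ supplies one observation $X_{k,t}$ from each stream $k\in[K]$, with values in a Polish space $\mathcal X$. Let $\mathcal F_t$ be generated by the first $t$ rounds. All densities are strictly positive with respect to one $\sigma$-finite measure.

For nonempty $S\subseteq[K]$, let $\mathcal P_S$ contain the laws under which, for every $t$, the conditional law of $(X_{k,t})_{k\in S}$ given $\mathcal F_{t-1}$ is exchangeable with all marginals $f_0$. The streams outside $S$ are unrestricted.

Fix a collection $\mathcal S$ of possible nonempty true-null sets, with $[K]\in\mathcal S$. By default it contains all nonempty sets. It can also encode negative controls or a lower bound on the number of true nulls.

**Assumption 2.1 (Exchangeable nulls).** The true-null set $S_0$ is either empty, or it belongs to $\mathcal S$ and the law of the data belongs to $\mathcal P_{S_0}$.

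With the default $\mathcal S$, this follows from the exchangeability assumption of Dubey and Huo when rounds are i.i.d. It covers differences from a shared control and any common random environment, redrawn each round, that acts identically on the null streams.

For $f=(f_1,\dots,f_K)$, let $\mathcal Q(f)$ contain all laws under which $X_{k,t}$ has conditional density $f_k$ given $\mathcal F_{t-1}$. Each stream is then i.i.d., but the dependence within a round can be chosen adversarially from the past. We assume $D_k=\mathrm{KL}(f_k\|f_0)<\infty$ and call stream $k$ *active* if $D_k>0$.

In the *two-density model*, every active stream has the same known density $f_A$, with $D=\mathrm{KL}(f_A\|f_0)$. There we write
$$r_{k,t}=\frac{f_A(X_{k,t})}{f_0(X_{k,t})},\qquad L_{k,t}=\prod_{s\le t}r_{k,s}.$$

### 2.2 Error criterion and objective

A procedure assigns a stopping time $\tau_S$ to each intersection $H_S$, the claim that all hypotheses in $S$ are true. It is *valid* if
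$$P\bigl(\tau_S<\infty\text{ for some nonempty }S\subseteq S_0\bigr)\le\alpha\qquad\text{for all }S_0\in\mathcal S,\ P\in\mathcal P_{S_0}.\tag{2}$$
This is strong FWER control over elementary and intersection claims together. The benchmark is
$$T_S(\alpha;f)=\inf_{\text{valid procedures}}\ \sup_{Q\in\mathcal Q(f)}\mathbb E_Q\tau_S,$$
where the competing procedure may be tailored to $S$ and $f$.

Let $m=|S|$. Write $\Pi_S$ for the laws on $\mathcal X^m$ with marginals $(f_k)_{k\in S}$, and $\mathcal E_m$ for the exchangeable laws with marginals $f_0$. Define
$$\Gamma(S)=\inf_{Q\in\Pi_S,\ P\in\mathcal E_m}\mathrm{KL}(Q\|P).\tag{3}$$
Let $J(S)$ be the contrast information in (1), computed within $S$. Finally, put
$$\varphi(u,w)=u\log(u/w)-u+w,\qquad D^*(S)=\int\max_{k\in S}\varphi(f_k,f_0).$$
Since $D_k=\int\varphi(f_k,f_0)$, the envelope $D^*$ is at most the sum of the divergences of the *distinct* densities. Repeating a density does not increase it.

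In the two-density model, suppose $S$ has $l\ge1$ active and $n=m-l$ null streams. Then $D^*(S)=D$, and $J(S)$ equals
$$J(l,n)=\min_q\{l\,\mathrm{KL}(f_A\|q)+n\,\mathrm{KL}(f_0\|q)\}.$$
This is $m$ times a weighted Jensen–Shannon divergence. It is nondecreasing in $l$ and in $n$.

### 2.3 Existing approaches and open questions

Under arbitrary dependence, the admissible merges of e-values are weighted averages (Vovk and Wang, 2021; Wang, 2025). Bharti, Pal and Sulam (2026) and Dubey and Huo (2026) obtain faster rates by using products across independent streams. Gasparin, Wang and Ramdas (2025) use exchangeability to improve the combination of a single batch of p-values.

Three earlier constructions are close to ours.

- Turner, Ly and Grünwald (2024) use $\prod_kf_k(X_k)/\bar f(X_k)$ to test equality of independent samples. By conditioning, it remains valid for mixtures of i.i.d. laws. Finite exchangeability is a weaker assumption.
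- Dividing a statistic by its average over a symmetry group gives an e-value for invariance; see Koning (2023). Our normalized ESP applies this device in each round.
- The permanent inequalities of Carlen, Lieb and Loss (2006) and Bristiel and Caputo (2024) supply the exponent that makes the first construction valid under finite exchangeability. We improve that exponent for two large classes by the random-order method of Radhakrishnan (1997).

General theory expresses optimal growth rates through information projections (Grünwald, de Heide and Koolen, 2024; Ram et al., 2026; Ram and Ramdas, 2026; Degenne and Serré, 2026). Theorem 4.2 is a duality of that kind, and its product form is familiar from projections with prescribed marginals (Csiszár, 1975). That theory does not evaluate (3). In particular, it does not say how the rate grows with the number of streams, or how much knowledge of $f_0$ adds to exchangeability.

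## 3. The proposed procedure: closure with exchangeable products

### 3.1 The procedure

For each $S\in\mathcal S$, choose one of the two statistics $E_{S,t}$ below. Repeat three steps in every round.

1. **Pooling.** Update $E_{S,t}$ for each unmarked $S\in\mathcal S$.
2. **Marking.** Mark $S$ permanently at $\sigma_S=\inf\{t:E_{S,t}\ge1/\alpha\}$.
3. **Closure.** Reject $H_S$ at $\tau_S=\max\{\sigma_{S'}:S\subseteq S'\in\mathcal S\}$.

This is closed testing (Marcus, Peritz and Gabriel, 1976). A stream can be discontinued when its own hypothesis is rejected, because no unmarked set contains it.

### 3.2 A mixture of products

For a tuple $u=(u_k)_{k\in S}$ of bounded measurable functions, put
$$N(u)=\sup_{P\in\mathcal E_m}\mathbb E_P\exp\sum_{k\in S}u_k(X_k).$$
For each positive integer $b$, choose a countable $L^1(f_0)$-dense subset of the tuples bounded by $b$. Enumerate their union as $u^1,u^2,\dots$, and define
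$$E^{\mathrm{mix}}_{S,t}=\sum_{j\ge1}2^{-j}N(u^j)^{-t}\prod_{k\in S}\exp\sum_{s\le t}u^j_k(X_{k,s}).\tag{4}$$
Only $f_0$ enters this definition.

### 3.3 The normalized ESP statistic

The two-density model permits an explicit choice. Write
$$\tilde e_l(x)=\binom ml^{-1}\sum_{|c|=l}\prod_{k\in c}x_k.$$
For $l,n\ge1$, set $m=l+n$, $v=ln/m$, and
$$\kappa_m=\max\Bigl\{\frac12,\,1-\frac1{\log m}\Bigr\},\qquad \kappa(l,n)=\max\Bigl\{\kappa_m,\,1-\frac{1+\log 2v}{2v}\Bigr\}.$$
Since $2v\ge1$, the exponent $\kappa(l,n)$ is nondecreasing in both arguments. With $\kappa=\kappa(l,m-l)$, define
$$W_{l,t}=\frac{\tilde e_l\bigl((L_{k,t}^{\kappa})_{k\in S}\bigr)}{\prod_{s\le t}\tilde e_l\bigl((r_{k,s}^{\kappa})_{k\in S}\bigr)},\qquad E^{\mathrm{esp}}_{S,t}=\frac1{2m}\sum_{k\in S}L_{k,t}+\frac1{2(m-1)}\sum_{l=1}^{m-1}W_{l,t}.\tag{5}$$
For a singleton, use $L_{k,t}$.

The numerator of $W_{l,t}$ rewards the same $l$ streams for being large in successive rounds. The denominator removes the evidence that would remain if the labels were shuffled between rounds. The state consists of $m$ likelihood ratios and $m-1$ normalizers, and an update costs $O(m^3)$ operations.

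## 4. Theoretical guarantees

### 4.1 Family-wise error control

**Proposition 4.1 (Validity).** The statistics (4) and (5) are nonnegative supermartingales starting at one under every law in $\mathcal P_S$. With either choice, the procedure satisfies (2).

The proof is in Appendix A.

### 4.2 The minimax rejection delay

**Theorem 4.2 (Products are minimax).** Fix $K$ and $f$, and let $S$ contain an active stream. Closure with the mixture (4) satisfies
$$\lim_{\alpha\downarrow0}\frac{\sup_{Q\in\mathcal Q(f)}\mathbb E_Q\tau_S}{\log(1/\alpha)}=\lim_{\alpha\downarrow0}\frac{T_S(\alpha;f)}{\log(1/\alpha)}=\frac1{\min_{S\subseteq S'\in\mathcal S}\Gamma(S')}.$$
If $S\in\mathcal S$, the minimum equals $\Gamma(S)$.

The proof is in Appendix B. Products arise because the expected logarithm of a product depends only on the marginals. Dependence therefore cannot reduce its growth, and symmetry of the null determines how aggressive its factors can be.

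### 4.3 The rate gain from pooling

**Theorem 4.3 (The contrast information determines the rate).** There is a universal constant $C$ with the following property. For all $m\ge2$, all positive densities with $D_k<\infty$, and all $0<\varepsilon\le1$,
$$\max\Bigl\{\kappa_mJ(S),\ \max_{k\in S}D_k\Bigr\}\le\Gamma(S)\le\min\Bigl\{(1+\varepsilon)J(S)+\frac{C}{\varepsilon^{3}}D^*(S),\ \sum_{k\in S}D_k\Bigr\}.$$
In particular, $\Gamma(S)/J(S)\to1$ along any sequence of problems with $J(S)/D^*(S)\to\infty$.

The lower bound is proved in Appendix C and the upper bound in Appendix D.

The upper bound does not require an exotic alternative. In each round we draw one hidden observation, which every stream copies with a small probability. The copying barely increases the contrast between streams. It does allow an exchangeable null law to explain the average departure from $f_0$ by changing the law of that single observation. The streams are conditionally independent, and those with equal densities are exchangeable.

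### 4.4 Guarantees for the explicit statistic

The following inequality bounds the normalizer in (5) by a product of single-stream terms.

**Lemma 4.4.** Let $l,n\ge1$, $m=l+n$, $p=l/m$ and $\kappa=\kappa(l,n)$. For all positive $x_1,\dots,x_m$,
$$\tilde e_l(x_1^\kappa,\dots,x_m^\kappa)\le\prod_{k=1}^m(1-p+px_k)^\kappa.$$

**Theorem 4.5 (Delay under arbitrary dependence).** In the two-density model, let $S$ have $l\ge1$ active and $n\ge1$ null streams, and use (5). For every $Q\in\mathcal Q(f)$ and $0<\alpha<1$,
$$\mathbb E_Q\sigma_S\le\frac{\log(1/\alpha)+\log(2m)+2\log\binom ml}{\kappa(l,n)J(l,n)}.$$
Moreover, with $R(l,n)=\max\{D,\kappa(l,n)J(l,n)\}$,
$$\limsup_{\alpha\downarrow0}\frac{\sigma_S}{\log(1/\alpha)}\le\frac1{R(l,n)}\qquad Q\text{-almost surely}.$$

**Corollary 4.6 (Pooling with a common alternative).** In the two-density model, with $l,n\ge1$:

(a) Both $R(l,n)$ and $\Gamma(S)$ lie between $(D+J)/3$ and $C'(D+J)$, where $J=J(l,n)$ and $C'$ is universal.

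(b) Both are $(1+o(1))J$ as $J/D\to\infty$, uniformly over the densities.

(c) For fixed densities, both are $(1-o(1))lD$ as $l/n\to0$.

(d) Let $\mathcal S$ consist of the sets of size at least $n_0$, and suppose the whole family has $l_{\rm tot}<n_0$ active streams. Closure with (5) rejects every intersection containing $l\ge1$ active streams at almost-sure rate at least $R(l,n_0-l_{\rm tot})$.

The proofs are in Appendix C. By (c) and (d), independence can be dropped at vanishing relative cost in a large, sparse family in which a fixed fraction of the hypotheses is known to be true. This applies to every intersection, including one that contains only active streams.

### 4.5 Exact optimality at a finite horizon

With exponent one, the normalization has an exact interpretation. For a prior $\beta$ on $\{1,\dots,m\}$, let $G_t=\sum_l\beta_l\tilde e_l(L_t)$ be the PEM statistic, where vectors range over $S$. Put
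$$M_s=\sum_l\frac{\beta_l\tilde e_l(L_{s-1})}{G_{s-1}}\,\tilde e_l(r_s).$$
The product $\prod_{s\le t}M_s$ is the predictable plug-in of Dubey and Huo (2026, Appendix I). Let $\bar Q_\beta$ be the mixture of independent-stream alternatives whose likelihood ratio is $G_t$.

**Proposition 4.7.** The ratio $W_t=G_t/\prod_{s\le t}M_s$ is a test martingale under every law with conditionally exchangeable rounds, whatever its marginals. Let $E'\ge0$ be a function of the first $t$ rounds in $S$ with mean at most one under all these laws. Then $\mathbb E_{\bar Q_\beta}\log(E'/W_t)\le0$.

The proof is in Appendix A. The comparison here is among statistics whose validity does not rely on the marginal $f_0$.

## 5. Comparison with existing methods

### 5.1 Why exchangeability within rounds is needed

In the two-density model, let $Q_c$ make the active streams $c$ exact copies of one $f_A$ stream, with all others independent. Let $P_c$ be the same construction with $f_0$ in place of $f_A$. Their divergence per round is $D$. A test valid under unrestricted dependence must control its error under $P_c$, so its worst-case rate is at most $D$. Exchangeability excludes this explanation when $2\le l<m$.

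Exchangeability of whole sample paths is not enough. The average of $P_c$ over $|c|=l$ has that property. A level-$\alpha$ test of this average has level at most $\alpha\binom ml$ under $P_c$, and the rate bound $D$ returns.

If $l=m$, then $P_c$ is itself exchangeable and $\Gamma=D$ exactly. The gain therefore depends on having streams to compare. Negative controls, which carry no information in the product model, can raise the rate from $D$ to nearly $lD$.

### 5.2 The cost of dropping independence in small families

**Proposition 5.1 (Gaussian marginals).** Let $m\ge2$, $f_0=\mathcal N(0,1)$ and $f_k=\mathcal N(\mu_k,1)$, with $\|\mu\|\le1$. The joint laws need not be Gaussian. Write $\bar\mu$ for the average mean and put
$$A=\sqrt{\frac{m-1}{m}}\,\|\mu-\bar\mu\mathbf 1\|,\qquad B=|\bar\mu|.$$
Then, for a constant $C_m$ depending only on $m$,
$$\tfrac12(A+B)^2-C_m\|\mu\|^3\le\Gamma(S)\le\tfrac12(A+B)^2.$$

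The proof is in Appendix E. For a common shift tending to zero,
$$\Gamma/D\longrightarrow\bigl(l+\sqrt{(m-1)ln}\bigr)^2/m^2.$$

**Table 1.** Optimal rates for ten streams, in units of $D$, in the limit of a weak common Gaussian shift. The last two rows are worst-case rates over dependence.

| Assumption on null streams | $l=1$ | $2$ | $3$ | $5$ | $7$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|
| Independent | 1 | 2 | 3 | 5 | 7 | 9 | 10 |
| **Exchangeable** | **1** | **1.96** | **2.80** | **4** | **4.30** | **3.24** | **1** |
| Marginals only | 1 | 1 | 1 | 1 | 1 | 1 | 1 |

## 6. Discussion

Independence has two roles in pooling. It permits comparisons between streams, and it permits repeated use of their common departure from the null. Exchangeability is enough for the first role and insufficient for the second. Under sparsity, the first supplies almost all of the information.

The results have several limits. Delay optimality is first order in $\log(1/\alpha)$ and uses no horizon calibration. For a proper intersection, it is relative to (2), which leaves the non-null streams unrestricted. The mixture (4) attains the exact rate but is not an efficient algorithm. The explicit statistic (5) has the weaker guarantees of Corollary 4.6, and literal closure still visits exponentially many sets.

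Two questions remain open here. One is the sharp order of $\Gamma-J$ for general densities. The other is the corresponding rate for smaller symmetry groups, such as those of nested designs.

## Appendix A. Validity and finite-horizon optimality

For a positive function $h$ on $\mathcal X^m$, let $h^{\rm sym}$ be its average over permutations of the arguments. The permutation average of $h/h^{\rm sym}$ is identically one. Hence
$$\mathbb E_P[h/h^{\rm sym}]=1\qquad\text{for every exchangeable }P.\tag{6}$$

**Proof of Proposition 4.1.** Each summand in (4) is a supermartingale by the definition of $N$. Each $L_{k,t}$, $k\in S$, is a martingale because its conditional marginal is $f_0$. Finally, $W_{l,t}$ is the average over $|c|=l$ of
$$\prod_{s\le t}\frac{\prod_{k\in c}r_{k,s}^\kappa}{\tilde e_l(r_s^\kappa)},$$
and each factor has conditional mean one by (6).

A rejection of any $H_S$ with $S\subseteq S_0$ requires $\sigma_{S_0}<\infty$. By Ville's inequality this has probability at most $\alpha$. ∎

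**Proof of Proposition 4.7.** Let $\pi_c$ be the posterior probability of configuration $c$ under $\bar Q_\beta$ after $s-1$ rounds. Then
$$G_s/G_{s-1}=\sum_c\pi_c\prod_{k\in c}r_{k,s}.$$
Its average over permutations of round $s$ is $\sum_c\pi_c\tilde e_{|c|}(r_s)=M_s$. The martingale property follows from (6).

Let $P^*$ have conditional density $M_s\prod_kf_0(X_{k,s})$ in round $s$. Its rounds are conditionally exchangeable, and $W_t=d\bar Q_\beta/dP^*$ on the first $t$ rounds. Thus $\mathbb E_{\bar Q_\beta}[E'/W_t]=\mathbb E_{P^*}E'\le1$. Apply Jensen's inequality. ∎

## Appendix B. Proof of Theorem 4.2

**Duality.** Put $\gamma(u)=\sum_{k\in S}\int u_kf_k-\log N(u)$. We first show that
$$\Gamma(S)=\sup_j\gamma(u^j).\tag{7}$$
The variational inequality
$$\mathrm{KL}(Q\|P)\ge\mathbb E_Qh-\log\mathbb E_Pe^h\tag{8}$$
gives $\Gamma(S)\ge\gamma(u)$ for every bounded $u$.

For the converse, fix $P\in\mathcal E_m$. Let $I_P(\nu)$ be the infimum of $\mathrm{KL}(Q\|P)$ over probability laws $Q$ with marginals $\nu=(\nu_k)$, and set it to $+\infty$ if there are none. This function is convex. It is weakly lower semicontinuous, because its sublevel sets are continuous images of the weakly compact sublevel sets of relative entropy.

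By the Gibbs variational formula, the convex conjugate of $I_P$ at a bounded continuous $u$ is $\log\mathbb E_Pe^{\sum u_k}$. The Fenchel–Moreau theorem gives
$$I_P(f)=\sup_u\Bigl\{\sum_k\int u_kf_k-\log\mathbb E_Pe^{\sum u_k}\Bigr\}=\sup_u\Bigl\{\sum_k\int u_kf_k+1-\mathbb E_Pe^{\sum u_k}\Bigr\}.$$
The second equality follows by optimizing an additive constant in $u$.

The last bracket is concave and norm-continuous in $u$, and affine and weakly continuous in $P$. The convex set $\mathcal E_m$ is weakly compact, since it is closed and has fixed marginals. Sion's (1958) theorem therefore interchanges $\inf_P$ and $\sup_u$. Since $1-N\le-\log N$, we obtain $\Gamma(S)\le\sup_u\gamma(u)$.

If $u$ and $u'$ are bounded by $b$, then
$$|N(u)-N(u')|\le e^{mb}\sum_k\|u_k-u_k'\|_{L^1(f_0)}.$$
Uniformly bounded convergence in $L^1(f_0)$ also implies convergence of $\int u_kf_k$, by absolute continuity. The supremum may therefore be restricted to the $u^j$, proving (7).

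**Lower bound on delay.** Fix $S'\in\mathcal S$ containing $S$, and laws $Q\in\Pi_{S'}$ and $P\in\mathcal E_{|S'|}$. Extend both by independent coordinates with densities $f_k$ outside $S'$, and repeat them independently over rounds. The resulting laws belong to $\mathcal Q(f)$ and $\mathcal P_{S'}$, respectively.

Every valid procedure has $P(\tau_S<\infty)\le\alpha$. If $\mathbb E_Q\tau_S<\infty$, Wald's identity and Jensen's inequality give
$$\mathrm{KL}(Q\|P)\,\mathbb E_Q\tau_S\ge-\log P(\tau_S<\infty)\ge\log(1/\alpha).$$
Optimizing shows that $T_S(\alpha;f)\ge\log(1/\alpha)/\Gamma_0$, where $\Gamma_0=\min_{S\subseteq S'\in\mathcal S}\Gamma(S')$.

Marginalizing in (3) shows that $\Gamma$ is nondecreasing under inclusion. Also $\Gamma(\{k\})=D_k$, and product laws give $\Gamma(S')\le\sum_{k\in S'}D_k$. Hence $0<\Gamma_0<\infty$, and $\Gamma_0=\Gamma(S)$ if $S\in\mathcal S$.

**Upper bound on delay.** Fix $0<a<a'<\Gamma_0$. For each relevant $S'$, (7) supplies a summand of (4) with $\gamma(u^j)>a'$. Under every law in $\mathcal Q(f)$, its log increments are bounded and have conditional mean $\gamma(u^j)$.

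The Azuma–Hoeffding inequality gives $Q(\sigma_{S'}>t)\le e^{-ct}$ whenever $t\ge\{\log(1/\alpha)+j\log2\}/a$. Here $c>0$ depends on neither $Q$ nor $\alpha$. Summing over $t$ and the finitely many $S'$ yields
$$\sup_Q\mathbb E_Q\tau_S\le\log(1/\alpha)/a+O(1).$$
Let $a\uparrow\Gamma_0$. ∎

## Appendix C. Lower bounds on the rate

We use the following theorem of Bristiel and Caputo (2024). If a nonnegative $m\times m$ matrix has rows $R_1,\dots,R_m$, then for every $q\ge1$ its permanent is at most
$$\max\{1,\ m!/m^{m/q}\}\prod_i\|R_i\|_q.$$

The inequalities $(m!)^2\ge m^m$ and $m!\ge(m/e)^m$ give $m!\ge m^{m\kappa_m}$. Taking $q=1/\kappa_m$, we conclude that any nonnegative numbers $a_{ik}$ with $\sum_ka_{ik}=m$ for every $i$ satisfy
$$\frac1{m!}\sum_\pi\prod_ka_{\pi(k),k}^{\kappa_m}\le1.\tag{9}$$

**The lower bound in Theorem 4.3.** Apply (9) to $a_{ik}=f_k(x_i)/\bar f(x_i)$. It shows that $\prod_k\{f_k(X_k)/\bar f(X_k)\}^{\kappa_m}$ has mean at most one under every exchangeable law. Its expected logarithm under every $Q\in\Pi_S$ is $\kappa_mJ(S)$. Thus (8) gives $\Gamma(S)\ge\kappa_mJ(S)$. The bound $\Gamma(S)\ge D_k$ follows by marginalization. ∎

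**Proof of Lemma 4.4.** For the exponent $\kappa_m$, apply (9) with $a_{ik}=x_i/(1-p+px_i)$ in $l$ columns and $a_{ik}=1/(1-p+px_i)$ in the others.

It remains to treat $\kappa=1-\eta$, where $\eta=(1+\log2v)/(2v)$. Write $\mathrm{kl}$ for Bernoulli relative entropy. Let $\nu$ be a law on binary vectors with exactly $l$ ones, with marginals $q_k$, and let $\nu_0$ be the uniform law on these vectors. We claim that
$$\mathrm{KL}(\nu\|\nu_0)\ge(1-\eta)\sum_k\mathrm{kl}(q_k\|p).\tag{10}$$

Draw $B\sim\nu$ and reveal its coordinates in an independent uniform order. Just before coordinate $k$ is revealed, let $N_k$ be the number of unrevealed coordinates and $A_k$ the number of ones among them. Under $\nu_0$, the conditional probability that $B_k=1$ is $A_k/N_k$. The chain rule and convexity give
$$\mathrm{KL}(\nu\|\nu_0)\ge\sum_k\mathbb E\,\mathrm{kl}\bigl(\Pr(B_k=1\mid A_k,N_k)\,\big\|\,A_k/N_k\bigr).$$

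The conditional law of $(A_k,N_k)$ given $B$ depends only on $B_k$. Let $\Lambda_q$ be its law when $B_k$ has success probability $q$. A second use of the chain rule shows that the $k$th summand equals
$$\mathrm{kl}(q_k\|p)-\mathrm{KL}(\Lambda_{q_k}\|\Lambda_p).$$

Under every $\Lambda_q$, the variable $N_k$ is uniform on $\{1,\dots,m\}$. Given $N_k=j$, the likelihood ratio of $\Lambda_q$ to $\Lambda_p$ is
$$1+\frac{(q-p)(A_k/j-p)}{p(1-p)}.$$
Under $\Lambda_p$, the count $A_k$ is hypergeometric, so $\operatorname{Var}(A_k/j)\le p(1-p)/j$. The conditional relative entropy is at most the chi-square divergence. By Pinsker's inequality, it is therefore at most
$$\frac{(q-p)^2}{jp(1-p)}\le\frac{m}{2vj}\,\mathrm{kl}(q\|p).$$
By data processing, it is also at most $\mathrm{kl}(q\|p)$. Finally,
$$\frac1m\sum_{j=1}^m\min\Bigl\{1,\frac m{2vj}\Bigr\}\le\int_0^1\min\Bigl\{1,\frac1{2vy}\Bigr\}\,dy=\eta.$$
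This proves (10).

The Gibbs variational formula, applied jointly and then to each coordinate, gives
$$\log\tilde e_l(x^\kappa)=\max_\nu\Bigl\{\kappa\sum_kq_k\log x_k-\mathrm{KL}(\nu\|\nu_0)\Bigr\}\le\kappa\sum_k\log(1-p+px_k).\qquad∎$$

**Proof of Theorem 4.5.** Let $c$ be the active set in $S$, and put
$$Z_s=\kappa\sum_{k\in S}\log\frac{f_k(X_{k,s})}{\bar f(X_{k,s})}=\log\frac{\prod_{k\in c}r_{k,s}^\kappa}{\prod_{k\in S}(1-p+pr_{k,s})^\kappa}.$$
Keep the term $c$ in the numerator of $W_{l,t}$ and apply Lemma 4.4 to its denominator. On every path,
$$\log E^{\rm esp}_{S,t}\ge\sum_{s\le t}Z_s-\log(2m)-\log\tbinom ml.\tag{11}$$
The lemma also gives $Z_s\le\log\binom ml$. Under every $Q\in\mathcal Q(f)$, the variable $Z_s$ is integrable with conditional mean $\kappa J(l,n)$.

Let $\sigma$ be the first time $\sum_{s\le t}Z_s$ reaches $b=\log\{2m\binom ml/\alpha\}$. Then $\sigma_S\le\sigma$, and optional stopping gives
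$$\kappa J(l,n)\,\mathbb E_Q(\sigma\wedge t)\le b+\log\tbinom ml.$$
Let $t\to\infty$ to obtain the first assertion.

Each stream is i.i.d. under $Q$. Apply the strong law to each stream in (11), and to $E^{\rm esp}_{S,t}\ge L_{k,t}/(2m)$ for an active $k$. This gives $\liminf_t t^{-1}\log E^{\rm esp}_{S,t}\ge R(l,n)$ almost surely, and hence the second assertion. ∎

**Proof of Corollary 4.6.** Lemma 4.4 shows that $e^{Z_s}$ has mean at most one under exchangeable laws. With (8), this gives $R(l,n)\le\Gamma(S)$.

For (a), use $\max\{D,J/2\}\ge(D+J)/3$ and Theorem 4.3 with $\varepsilon=1$. For (b), the bound $J\le lD$ forces $m\to\infty$, so $\kappa\to1$. Apply Theorem 4.3 with $\varepsilon=(D/J)^{1/4}$.

For (c), we have $\mathrm{KL}(f_A\|\bar f)\le J/l\le D$. As $p\to0$, the left side has limit inferior at least $D$, by Fatou's lemma applied to $\varphi(f_A,\bar f)$. Also $\kappa\to1$ and $\Gamma\le lD$.

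For (d), every set that closure must mark has at least $l$ active streams and at least $n_0-l_{\rm tot}$ null streams. Use Theorem 4.5 and the monotonicity of $R$. ∎

## Appendix D. The upper bound in Theorem 4.3

Product laws give $\Gamma\le\sum_kD_k$. For the other bound, suppress $S$ and fix $0<\varepsilon\le1/2$. We construct $Q\in\Pi_S$ and $P\in\mathcal E_m$ with
$$\mathrm{KL}(Q\|P)\le(1+4\varepsilon)J+C\varepsilon^{-3}D^*.\tag{12}$$
Replacing $\varepsilon$ by $\varepsilon/4$ then gives the stated inequality. The limiting assertion follows because $J\le mD^*$, so $J/D^*\to\infty$ forces $\kappa_m\to1$.

We use the elementary bounds
$$\frac{(u-w)^2}{2\max(u,w)}\le\varphi(u,w)\le\frac{(u-w)^2}{w}.\tag{13}$$
Define
$$F=\max(f_0,f_1,\dots,f_m),\qquad\Delta=\max_k|f_k-f_0|,$$
$$\Psi=\max_k\varphi(f_k,f_0),\qquad j=\sum_k\varphi(f_k,\bar f)=\sum_kf_k\log(f_k/\bar f).$$
Then $\int\Psi=D^*$ and $\int j=J$. Moreover,
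$$\Delta^2\le2F\Psi,\qquad\varphi(F,f_0)\le\Psi,\qquad\min(f_0,\bar f)\ge F-2\Delta.\tag{14}$$

### D.1 A shared observation barely increases the contrast

Let $\theta:\mathcal X\to[0,1]$ be measurable, and suppose $g=\theta F/\varepsilon$ satisfies $\int g\le1$. Draw $Y$ with density $g$, and set $Y=\partial$ with the remaining probability $g_\partial=1-\int g$. Put
$$a_k(y)=\varepsilon f_k(y)/F(y),\qquad a_k(\partial)=0,$$
$$z_k=\mathbb E[1-a_k(Y)]=\int(1-\theta)f_k\ge1-\varepsilon.$$

Given $Y$, each stream independently copies $Y$ with probability $a_k(Y)$. Otherwise it draws a fresh observation from $\rho_k=(1-\theta)f_k/z_k$. Its marginal density is $ga_k+z_k\rho_k=f_k$.

Let $\widehat Q$ be the joint law of $Y$, the copying indicators and the observations, and let $Q\in\Pi_S$ be its observation marginal. Define $\widehat Q_0$ in the same way, with the same $g$ and $F$, but with every $f_k$ replaced by $\bar f$. Denote the corresponding quantities by $\bar a$, $\bar z$ and $\bar\rho$. The chain rule gives
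$$\mathrm{KL}(\widehat Q\|\widehat Q_0)=\sum_k\mathbb E\,\mathrm{kl}\bigl(a_k(Y)\|\bar a(Y)\bigr)+\sum_kz_k\,\mathrm{KL}(\rho_k\|\bar\rho).$$

We have $\mathrm{kl}(a\|b)=\varphi(a,b)+\varphi(1-a,1-b)$. By homogeneity of $\varphi$,
$$\sum_k\mathbb E\,\varphi(a_k,\bar a)=\int\theta j.$$
By both parts of (13),
$$\sum_k\mathbb E\,\varphi(1-a_k,1-\bar a)\le\frac{\varepsilon}{1-\varepsilon}\int\theta\sum_k\frac{(f_k-\bar f)^2}{F}\le4\varepsilon J.$$
Since $\bar z$ is the average of the $z_k$,
$$\sum_kz_k\,\mathrm{KL}(\rho_k\|\bar\rho)=\int(1-\theta)j-\sum_k\varphi(z_k,\bar z)\le\int(1-\theta)j.$$
Adding these three expressions yields
$$\mathrm{KL}(\widehat Q\|\widehat Q_0)\le(1+4\varepsilon)J.\tag{15}$$

### D.2 Restoring the null marginal

Under $\widehat Q_0$ the observations are exchangeable, but their marginal is $\bar f$. Reweight this law by a positive function $s(Y)$. The resulting finite measure is still exchangeable. Each observation has marginal density
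$$h=\{\theta s+\zeta(1-\theta)\}\bar f,\qquad\zeta=\frac{\mathbb E[s(Y)(1-\bar a(Y))]}{\bar z}.$$

Suppose $h\le f_0$. Add the measure on the diagonal $\{(x,\dots,x)\}$ under which $x$ has density $f_0-h$. This produces a probability law $P\in\mathcal E_m$ that is at least the observation marginal of $s(Y)\widehat Q_0$. The log-sum inequality and (15) give
$$\mathrm{KL}(Q\|P)\le(1+4\varepsilon)J+\mathbb E[-\log s(Y)].\tag{16}$$
It remains to choose $\theta$ and $s$ so that $h\le f_0$ and the last term is at most $C\varepsilon^{-3}D^*$.

### D.3 The case $D^*>2^{-13}\varepsilon^3$

Put $w=\int(F-f_0)$. It is finite, since $F\le\sum_{k=0}^mf_k$. Cauchy–Schwarz and (14) give $w^2\le2D^*(1+w)$, so $w\le2D^*+\sqrt{2D^*}$. Consequently,
$$0<H:=\int F\log(F/f_0)=\int\varphi(F,f_0)+w\le3D^*+\sqrt{2D^*}.$$

Choose
$$\theta=\mathbf 1\{\log(F/f_0)>H/\varepsilon\},\qquad s=f_0/F\text{ on }\mathcal X,\qquad s(\partial)=e^{-H/\varepsilon}.$$
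Markov's inequality gives $\int g\le1$. We have $s(Y)\le e^{-H/\varepsilon}$ almost surely, so $\zeta\le e^{-H/\varepsilon}$. Since $\bar f\le F$, it follows that $h\le f_0$ both where $\theta=1$ and where $\theta=0$. Finally,
$$\mathbb E[-\log s(Y)]\le2H/\varepsilon\le C\varepsilon^{-5/2}D^*,$$
where the last step uses the lower bound on $D^*$.

### D.4 The case $D^*\le2^{-13}\varepsilon^3$

The preceding choice can cost order $\sqrt{D^*}$, which is now too large. We choose $s$ so that the first-order terms cancel.

Let $M=\{\Delta>\varepsilon F/32\}$. Set $\theta=1$ on $M$ and $\theta=\varepsilon/8$ elsewhere. By (14), $\int_MF\le2048D^*/\varepsilon^2$. Off $M$, both $f_0$ and $\bar f$ are at least $F/2$. Hence
$$\int g\le2048D^*/\varepsilon^3+1/4\le1/2.$$

On $\mathcal X$, put
$$s=\min\Bigl\{2,\ 1+\frac{f_0-\bar f}{\theta\bar f}\Bigr\}.$$
Off $M$, we have $|s-1|\le2\Delta/(\theta F)\le1/2$. On $M$, we have $s=\min(2,f_0/\bar f)>0$ and $|s-1|\le4\Delta/F$. To see the latter, use $\bar f\ge F/2$ when $\Delta\le F/4$, and $|s-1|\le1$ otherwise. Therefore
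$$V:=\int g(s-1)^2\le\frac{16}{\varepsilon}\int\frac{\Delta^2}{\theta F}\le\frac{256D^*}{\varepsilon^2}\le\frac1{64}.$$

Define $s(\partial)$ by
$$g_\partial\{s(\partial)-1\}=-\int g(s-1)(1-\bar a),$$
which makes $\zeta=1$. The right side has absolute value at most $\sqrt{V/2}$, and $g_\partial\ge1/2$. Thus
$$|s(\partial)-1|\le\sqrt{2V}<1/2,\qquad g_\partial\{s(\partial)-1\}^2\le V.$$

Now $h=f_0$ except where the truncation at two is active. There $f_0>2\bar f=h$, so some $f_k$ is less than $f_0/2$, and (13) gives $\Psi\ge f_0/8$. It follows that $h\le f_0$ and
$$1-\mathbb E s(Y)=\int(f_0-h)\le8D^*.$$

For $s\ge1/2$, we have $s-1-\log s\le(s-1)^2$. Values $s<1/2$ occur only on $M$, where $s\ge f_0/F$. The function $s-1-\log s$ decreases on $(0,1)$, so at those points
$$g\,(s-1-\log s)\le\varphi(F,f_0)/\varepsilon\le\Psi/\varepsilon.$$
Combining these estimates,
$$\mathbb E[-\log s(Y)]=\mathbb E[s(Y)-1-\log s(Y)]+1-\mathbb E s(Y)\le2V+\frac{D^*}{\varepsilon}+8D^*\le\frac{CD^*}{\varepsilon^2}.$$
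In both cases, (16) proves (12). ∎

## Appendix E. Proof of Proposition 5.1

Every $P\in\mathcal E_m$ has mean zero and a covariance matrix $\Sigma$ with unit diagonal and common correlation $\rho\in[-1/(m-1),1]$. Put
$$a=\frac{(m-1)(1-\rho)}m,\qquad b=\frac{1+(m-1)\rho}m=1-a.$$

For the upper bound, take $Q=\mathcal N(\mu,\Sigma)$ and $P=\mathcal N(0,\Sigma)$ with $0<a<1$. Their divergence is $\tfrac12(A^2/a+B^2/b)$. Its infimum over $a$ is $\tfrac12(A+B)^2$.

For the lower bound, choose $\lambda\in\mathbb R^m$ as follows. Its average satisfies $m\bar\lambda=(A+B)\operatorname{sign}\bar\mu$. Its centered part points along $\mu-\bar\mu\mathbf 1$ and has norm $(A+B)\sqrt{(m-1)/m}$; take it to be zero if $A=0$. Then $\lambda^\top\mu=(A+B)^2$. For every admissible $\rho$,
$$\lambda^\top\Sigma\lambda=a\,\frac m{m-1}\|\lambda-\bar\lambda\mathbf 1\|^2+b\,(m\bar\lambda)^2\le(A+B)^2.$$

The marginals of $P$ are standard Gaussian and $\|\lambda\|\le C_m\|\mu\|$. Taylor's formula and Hölder's inequality therefore give, uniformly over $P\in\mathcal E_m$,
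$$\log\mathbb E_Pe^{\lambda^\top X}\le\tfrac12(A+B)^2+C_m\|\mu\|^3.$$
Apply (8) with $h(X)=\lambda^\top X$, whose mean under every $Q\in\Pi_S$ is $(A+B)^2$. ∎
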